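\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Xtil}{\widetilde X}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\argmin}{\mathop{\rm argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Statistical inference for high dimensional regression with\\
unknown noise via an adaptive Constrained Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Lasso (CLasso) of Yang (2017) estimates a low-dimensional component of an $s$-sparse linear model. For Gaussian noise and $s\log p=o(\sqrt n)$, it is asymptotically normal with covariance $\sigma^2\Omega^\ast$. We apply the same estimating equations to a transformed response that is learned from the data. Under the same sparsity condition, and for general sub-Gaussian designs, the limiting covariance becomes the Cram\'er--Rao bound $\Omega^\ast/I(f)$ for every unknown noise density $f$ with finite Fisher information. No moments or symmetry are needed. For log-concave or discontinuous densities with infinite information, the estimator converges faster than $n^{-1/2}$ and is still asymptotically normal. For each of these noise laws we also find the minimax rate over Gaussian designs. It is $r_n/\sqrt{s\log p}$, where $r_n$ is the shift of $f$ that produces a squared Hellinger distance of $s\log p/n$. For uniform or exponential noise this equals $\sqrt{s\log p}/n$.
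\end{abstract}

\section{Introduction}

Confidence intervals for individual coefficients of a sparse linear model can be obtained by removing the shrinkage bias of the Lasso \cite{ZZ,vdG,JM14}. The Constrained Lasso of Yang \cite{Yang} does this by coupling a Lasso for the nuisance parameter $\gamma\in\R^p$ with a zero-bias equation for the target $\theta\in\R^d$. Its main result \cite[Theorem 3 and Corollary 5]{Yang} states that, for a sub-Gaussian design and $\mathcal N(0,\sigma^2)$ noise,
\begin{equation}\label{eq:old}
\sqrt n\,(\wh\theta-\theta^\ast)\overset{d}{\to}\mathcal N(0,\sigma^2\Omega^\ast)
\qquad\text{if } s\log p=o(\sqrt n).
\end{equation}
Here $s$ is the sparsity of $\gamma^\ast$, and $\Omega^\ast$ is the block of the design precision matrix that belongs to $\theta$.

Much of the later work concerns the hypotheses of such statements. The sparsity condition cannot be improved in general \cite{CG}, although it can be traded for sparsity of the precision matrix \cite{JM18,BZ,BCNZ}. The tail conditions can be weakened considerably \cite{BCNZ,VO,LMTW}. These procedures all keep the least squares variance. But if the noise has density $f$ and Fisher information $I(f)$, the Cram\'er--Rao bound is $\Omega^\ast/I(f)$. This is strictly smaller than $\sigma^2\Omega^\ast$ unless $f$ is Gaussian, and it is zero for a law as simple as the uniform.

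De-biased quantile and composite quantile estimators \cite{BCK,ZKL} tolerate heavy tails, but a loss chosen in advance is efficient only for special noise laws. A penalized estimator that learns the noise law is studied in \cite{FHY}, with guarantees of oracle type for a sparse estimate. In fixed dimension, the bound can be reached without knowing $f$ whenever $I(f)<\infty$ \cite{Stone,Bickel}, and the best convex loss can also be learned \cite{FKXS}. When $I(f)=\infty$, fixed-dimensional estimators converge faster than $n^{-1/2}$, typically with non-normal limits \cite{IH,CH}. Adaptation to these faster rates has been studied for a location parameter \cite{KXZ,CV}, and estimation of the whole regression vector under uniform noise in \cite{YN}. To our knowledge, it was not known whether a component of a sparse model can be estimated efficiently under finite information alone, nor what its optimal rate is when the information is infinite.

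In this paper we address both questions with one procedure, which is not told the noise law.
\begin{enumerate}
\item If $I(f)<\infty$, then \eqref{eq:old} holds with $1/I(f)$ in place of $\sigma^2$. The sparsity condition is unchanged, and the precision matrix need not be sparse (Corollary~\ref{cor:eff}).
\item If $f$ is log-concave with infinite information, or has bounded variation and a jump, the estimator converges faster than $n^{-1/2}$. It remains asymptotically normal, so the usual Wald intervals apply (Theorems~\ref{thm:normal} and~\ref{thm:info}).
\item For each of these laws, the minimax rate over Gaussian designs is the quantity $\delta_n$ in \eqref{eq:rate}. The lower bound holds even if $f$ is known. It also shows that this rate is out of reach once $s\log p\gg\sqrt n$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The three results share one mechanism. The part of the nuisance signal that cannot be detected acts as extra noise and smooths $f$. This costs nothing in the limit if $I(f)<\infty$, and it determines the rate otherwise. Our results are asymptotic and concern random designs, as does \eqref{eq:old}. When the design is non-Gaussian and $I(f)=\infty$, our upper and lower bounds may differ by a factor $(s\log p)^{1/4}$.

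Section~\ref{sec:method} describes the method and its antecedents. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} evaluates them for common noise laws. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists open problems.

\section{Adaptive Constrained Lasso}\label{sec:method}

We first explain informally which rate to expect. We then define the three components of the procedure and assemble them into an algorithm.

\subsection{Motivation}

We observe
\[
Y=X\theta^\ast+Z\gamma^\ast+w=U\beta^\ast+w,\qquad U=(X,Z)\in\R^{n\times(d+p)},
\]
where $w_1,\dots,w_n$ are i.i.d.\ with an unknown density $f$ and are independent of $U$. We write $U^i$ for a row, $U_l$ for a column and $\|\cdot\|$ for the Euclidean norm. Put
\begin{equation}\label{eq:rate}
\begin{gathered}
k=s\log p,\qquad \omega(t)=\int\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2dx,\\
r_n=\min\{r>0:\ n\,\omega(r)=k\},\qquad \delta_n=r_n/\sqrt k .
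\end{gathered}
\end{equation}

There are about $e^k$ candidate supports for $\gamma^\ast$. One therefore expects a perturbation of $\gamma^\ast$ of length $r$ to go unnoticed as long as $n\,\omega(r)\lesssim k$. Such a perturbation blurs $f$ at scale $r$, and the blurred density has Fisher information of order $\omega(r)/r^2$. Taking $r=r_n$ suggests a standard error of order $\delta_n$. To reach it, we need the score of a slightly blurred version of $f$, together with a pilot estimate whose error is below the blurring scale. Each of these helps to compute the other, so we refine them alternately.

\subsection{Methods}

Let $K(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density, $K_h(x)=K(x/h)/h$, $f_h=f\ast K_h$ and $I_h=I(f_h)$. Since $|K'|\le K$, the convolution $Q$ of $K_h$ with a nonnegative measure satisfies
\begin{equation}\label{eq:shift}
|Q'|\le Q/h,\qquad e^{-|t|/h}Q(x)\le Q(x+t)\le e^{|t|/h}Q(x).
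\end{equation}
The procedure uses a small number $\vep$, a large constant $A$, and $N=k\vep^{-6}$.

\paragraph{Score estimation.} Take a pilot $\wt\beta$ and a batch of $m$ observations. Form the residuals $R_i=Y_i-U^i\wt\beta$ and the density estimate $\wh f_h=m^{-1}\sum_iK_h(\cdot-R_i)$. Let $\mathcal G_h$ be the set of right-continuous functions of bounded variation with $\|g\|_\infty\le1/h$. Over $\mathcal G_h$ we maximize
\begin{equation}\label{eq:score}
M_h(g)=2\int\wh f_h\,dg-(1+\vep)\int g^2\wh f_h\,dx-\vep\int\wh f_h\,|dg|
-\frac{\log p}{\vep^3mh}\int|dg| .
\end{equation}
This amounts to weighted total variation denoising of $-\wh f_h'/\wh f_h$. A maximizer $\wh g_h$ exists by Helly's selection theorem and is unique by strict concavity. We call the bandwidth $h$ \emph{accepted} if
\[
mh^2M_h(\wh g_h)\ge N .
\]

\paragraph{Working response.} Given $(\wt\beta,h,g)$, take a new batch of size $m$ and compute $R_i$ and $\wh f_h$ on it. Draw independent standard logistic variables $L_i$, and put $g_i=g(R_i+hL_i)$, with average $\bar g$. Define
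\begin{equation}\label{eq:working}
\wh b=\int\wh f_h\,dg,\qquad
Y_i^\circ=U^i\wt\beta+\frac{g_i-\bar g}{\wh b},\qquad
\lambda=A\sqrt{\frac{\log p}{m\wh b}},\qquad
\wh I=\frac{\wh b^2}{m^{-1}\sum_i(g_i-\bar g)^2}.
\end{equation}
The event $\wh b\le0$ will have vanishing probability, and on it the output is arbitrary.

\paragraph{Estimating equations.} On the batch used in \eqref{eq:working}, compute the node-wise regressions
\[
\alpha_l\in\argmin_{a\in\R^p}\Big\{\frac1{2m}\|X_l-Za\|^2+A\sqrt{\frac{\log p}m}\,\|a\|_1\Big\},\qquad l\le d,
\]
and set $\Xtil=X-Z\alpha$. We then solve the CLasso equations of \cite{Yang} with $Y^\circ$ in place of $Y$:
\begin{equation}\label{eq:classo}
\Xtil^T(Y^\circ-X\theta-Z\gamma)=0,\qquad
m^{-1}Z^T(Y^\circ-X\theta-Z\gamma)\in\lambda\,\partial\|\gamma\|_1 .
\end{equation}

\subsection{Iterative algorithm for the adaptive Constrained Lasso}\label{sec:alg}

Let $T=\lceil3\log_2n\rceil$ and $m_j=\lfloor\vep n/(5j^2)\rfloor$, and fix an inflation factor $\Lambda\ge1$. All batches below are disjoint.
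\begin{enumerate}
\item Start from $\beta^{T+1}=0$ and $h_{T+1}=n^2$.
\item For $j=T,T-1,\dots,1$, using the pilot $\beta^{j+1}$:
\begin{enumerate}
\item On a batch of size $m_j$, let $h_j$ be the first accepted bandwidth among $h_{j+1}/2$, $h_{j+1}$, $2h_{j+1},\dots$, and keep its score $\wh g_{h_j}$.
\item On a second batch of size $m_j$, form \eqref{eq:working}, and let $\beta^j$ minimize $\|Y^\circ-U\beta\|^2/(2m_j)+\lambda\|\beta\|_1$.
\end{enumerate}
\item On a batch of size $m_1$, using the pilot $\beta^1$, let $h$ be the first accepted bandwidth among $\Lambda h_1,2\Lambda h_1,4\Lambda h_1,\dots$, and let $g=\wh g_h$.
\item On all remaining observations, form \eqref{eq:working} from $(\beta^1,h,g)$. Return $\wh I$ and a solution $(\wh\theta,\wh\gamma)$ of \eqref{eq:classo}.
\end{enumerate}
Steps 2 and 3 together use at most $\vep n$ observations.

\subsection{Relation with earlier adaptive procedures}

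Correcting a pilot with an estimated score goes back to Stone \cite{Stone}, and learning the score on a vanishing fraction of the sample goes back to Bickel \cite{Bickel}. The logistic kernel is a standard device in that theory \cite{Schick}. The leading terms of \eqref{eq:score} are the score matching criterion of \cite{Cox,Hyv}, which was applied to regression in \cite{FKXS}. Our penalty turns its maximum into a lower confidence bound for the information, in the spirit of \cite{Donoho}. Adding noise and measuring accuracy by a smoothed Fisher information is the approach of \cite{GLPV,GLP} to location estimation.

For Gaussian designs we use Brillinger's observation \cite{Brill,PV} that transforming the response only rescales the regression vector. That estimation error acts as extra Gaussian noise is known for $M$-estimators with $p$ proportional to $n$ \cite{BBEY,DM}. Our lower bound uses the sparse mixture method of \cite{ITV,CG}, with a Hermite expansion of the type used for single-index models in \cite{DPLB}.

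\section{Theory}\label{sec:theory}

We begin with the limit law. We then show that its variance and its rate are optimal, derive confidence intervals, and describe the behaviour of the iterates.

\subsection{Asymptotic normality of the adaptive Constrained Lasso}

Let $\Sigma=\E[(U^i)^TU^i]$, $\alpha^\ast=\Sigma_{Z,Z}^{-1}\Sigma_{Z,X}$, $V=X-Z\alpha^\ast$ and $\Omega^\ast=(\E[(V^i)^TV^i])^{-1}$. As $n\to\infty$, the quantities $d$, $f$ and $C_0$ stay fixed, and everything else may vary. Throughout,
\[
p\ge n,\qquad s\ge1,\qquad \|\gamma^\ast\|_0\le s,\qquad \|\beta^\ast\|\le n .
\]
The last bound is used only to start the algorithm.

\paragraph{Assumption D.} The rows $U^i$ are i.i.d.\ and centered, and $\E\exp(U^iu)\le\exp(C_0\|u\|^2/2)$ for all $u$. Moreover, $\lambda_{\min}(\Sigma)\ge1/C_0$ and $\max_{l\le d}\|\alpha_l^\ast\|_1\le C_0$.

\paragraph{Assumption N.} The density $f$ has at least one of the following properties.
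\begin{itemize}
\item[(N1)] It is absolutely continuous and $I(f)=\int(f')^2/f<\infty$.
\item[(N2)] It is log-concave.
\item[(N3)] It has bounded variation, and $f(x_0-)\ne f(x_0+)$ for some $x_0$.
\end{itemize}
We set $I(f)=\infty$ when (N1) fails. Assumption D collects the design conditions of \cite{Yang}, with the eigenvalue bound supplying the restricted eigenvalue condition. The noise need not be centered, and the procedure does not know which of (N1)--(N3) holds.

\begin{theorem}\label{thm:normal}
Suppose that Assumptions D and N hold and $s\log p=o(\sqrt n)$. Fix $A\ge A_0(C_0,d)$. There are constants $\vep_0,C>0$, depending only on $(f,C_0,d,A)$, with the following property. Let $\vep=\vep_n$ satisfy
\begin{equation}\label{eq:eps}
\max\big\{1/\log n,\ (k/\sqrt n)^{1/4}\big\}\le\vep\le\vep_0 .
\end{equation}
Take $\Lambda=\sqrt k$; if the rows of $U$ are Gaussian, $\Lambda=1$ is also allowed. Then \eqref{eq:classo} has a solution with probability tending to one, and every solution satisfies
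\[
\sqrt{n\wh I}\,(\wh\theta-\theta^\ast)=W+\wh\Delta,\qquad
(\Omega^\ast)^{-1/2}W\overset d\to\mathcal N(0,I_d),\qquad
\|\wh\Delta\|=O_P(\vep).
\]
Furthermore, with probability tending to one,
\begin{equation}\label{eq:se}
(n\wh I)^{-1/2}\le C\vep^{-7/2}\Lambda^{1/2}\delta_n .
\end{equation}
\end{theorem}

Any sequence $\vep\to0$ that obeys the lower bound in \eqref{eq:eps} gives a normal limit and requires no knowledge of $f$. The factor $\vep^{-7/2}$ may therefore diverge as slowly as we please. A small constant $\vep$ gives $\wh\theta-\theta^\ast=O_P(\Lambda^{1/2}\delta_n)$. Unlike \cite[Theorem 3]{Yang}, the result needs no side constraint on $\|\gamma\|_1$ in the estimating equations.

\subsection{Semiparametric efficiency}

\begin{theorem}\label{thm:info}
In the setting of Theorem~\ref{thm:normal}, if $\vep\to0$, then $\wh I\to I(f)\in(0,\infty]$ in probability.
\end{theorem}

Together with Slutsky's lemma, the two theorems give the following.

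\begin{corollary}\label{cor:eff}
In the setting of Theorem~\ref{thm:normal}, let $\vep\to0$. If $I(f)<\infty$, then
\[
\sqrt n\,(\Omega^\ast)^{-1/2}(\wh\theta-\theta^\ast)\overset d\to\mathcal N\big(0,\,I(f)^{-1}I_d\big).
\]
If $I(f)=\infty$, then $\sqrt n\,(\wh\theta-\theta^\ast)\to0$ in probability.
\end{corollary}

Along the least favourable submodel $\gamma=\gamma^\ast-\alpha^\ast(\theta-\theta^\ast)$, one observation carries information $I(f)(\Omega^\ast)^{-1}$. Thus $\Omega^\ast/I(f)$ is the Cram\'er--Rao bound in the sense of \cite{vdG,Yang}, even for known $f$. For Gaussian noise we recover the limit \eqref{eq:old}. For every other law with variance $\sigma^2$ we have $1/I(f)<\sigma^2$.

\subsection{Minimax optimality}

Let $\mathcal P_f$ be the set of models with noise density $f$, a Gaussian design satisfying Assumption D with $C_0=2$, $\|\gamma^\ast\|_0\le s$ and $\|\beta^\ast\|\le n$.

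\begin{theorem}\label{thm:lower}
Suppose that Assumption N holds, $k=o(n)$, and $s^2\le p^\nu$ for a fixed $\nu<1$. There is $c=c(f,\nu)>0$ such that, for all large $n$,
\[
\inf_{\wt\theta}\ \sup_{P\in\mathcal P_f}
P\Big(\|\wt\theta-\theta^\ast\|\ge c\,\delta_n\Big[1+\min\Big\{\frac{k}{\sqrt n},\sqrt{\log p}\Big\}\Big]\Big)\ge\frac25 .
\]
The infimum is over all estimators, including randomized ones and those that depend on $f$.
\end{theorem}

When $k=o(\sqrt n)$, this matches Theorem~\ref{thm:normal} with $\Lambda=1$ and constant $\vep$. So $\delta_n$ is the minimax rate for each individual $f$. When $k/\sqrt n\to\infty$, no estimator attains $\delta_n$.

\subsection{Confidence intervals and hypothesis testing}

Let $\vep\to0$ and fix $x\in\R^d\setminus\{0\}$. The proof of Theorem~\ref{thm:normal} shows that $n(\Xtil^T\Xtil)^{-1}-\Omega^\ast\to0$ in probability. Hence, with $z$ the upper $\eta/2$ quantile of the standard normal law, the interval
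\[
x^T\wh\theta\ \pm\ z\,\sqrt{x^T(\Xtil^T\Xtil)^{-1}x\big/\wh I}
\]
covers $x^T\theta^\ast$ with probability tending to $1-\eta$. Inverting it gives a test of asymptotic level $\eta$. The same formula serves for finite and infinite information, and the length is controlled by \eqref{eq:se}.

\subsection{Convergence analysis of the iterative algorithm}

Let $h_\ast$ be the smallest positive solution of $m_1\omega(h_\ast)=N$.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:normal}, we have $h_\ast\le C\vep^{-7}r_n$. With probability tending to one,
\[
\|\beta^j-\beta^\ast\|\le C\vep^3h_j,\qquad
h_j\le\max\{h_{j+1}/2,\ Cj^2h_\ast\}\qquad(1\le j\le T),
\]
and moreover $h_1\asymp h_\ast$ and $h\asymp\Lambda h_\ast$.
\end{theorem}

The bandwidth thus halves at every step until it reaches the resolution that the current batch can support. For constant $\vep$, the last pilot estimates the whole vector $\beta^\ast$ with error $O_P(r_n)$.

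\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates $\delta_n$ from the standard orders of $\omega(t)$ as $t\downarrow0$; see \cite{IH}. The entries are analytic, and we report no simulations.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Noise law & $\omega(t)$ & $\delta_n$\\
\midrule
Gaussian, Laplace, Student, Cauchy & $t^2$ & $n^{-1/2}$\\
Triangular, Gamma with shape $2$ & $t^2\log(1/t)$ & $(n\log n)^{-1/2}$\\
Gamma with shape $a\in(1,2)$ & $t^a$ & $(s\log p)^{1/a-1/2}\,n^{-1/a}$\\
Uniform, exponential, Pareto & $t$ & $\sqrt{s\log p}\,/\,n$\\
\bottomrule
\end{tabular}
\caption{Minimax rates over Gaussian designs when $s\log p=o(\sqrt n)$ and $s^2\le p^\nu$.}\label{tab}
\end{table}

For Laplace or $t_3$ noise, Corollary~\ref{cor:eff} halves the variance in \eqref{eq:old}. For standard Cauchy noise, where $\sigma^2$ is infinite, it gives covariance $2\Omega^\ast$. In the last row, the rate is $o(n^{-3/4})$ over the whole range of sparsity. For general sub-Gaussian designs, \eqref{eq:se} with constant $\vep$ gives $(s\log p)^{3/4}/n=o(n^{-5/8})$ in that row. Without a nuisance parameter the rate would be $1/n$, so the sparse nuisance has a price even when $s\log p\ll\sqrt n$.

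\section{Proofs}\label{sec:proofs}

The constants $c,C$, and those implicit in $\asymp$, depend only on $(f,C_0,d,A,\nu)$. We take $\vep_0$ small and $n$ large without further comment. For $y\in\R^m$, let $\|y\|_m=\|y\|/\sqrt m$. For a nonconstant $g\in\mathcal G_h$, let $\sigma_g^2$ be its variance under $f_h$, and put
\[
b=\int f_h\,dg,\qquad a=\int f_h\,|dg|,\qquad v=\int g^2f_h\,dx,\qquad J=b^2/\sigma_g^2 .
\]
Since $b=-\int gf_h'$, the Cauchy--Schwarz inequality, \eqref{eq:shift} and the convexity of Fisher information give
\begin{equation}\label{eq:chain}
2b-v\le J\le I_h\le\min\{h^{-2},I(f)\}.
\end{equation}

We use two published facts. The first is the variational formula \cite[Section 4.4]{Huber}
\begin{equation}\label{eq:huber}
I(f)=\sup_{g\in C_c^1(\R)}\int(2g'-g^2)f\,dx,
\end{equation}
which also holds when $I(f)=\infty$. The second is the restricted eigenvalue bound of \cite[Lemma 1, with no measurement error]{LW}. Under Assumption D, a batch of size $m\ge C\log p$ satisfies, with probability at least $1-Ce^{-cm}$,
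\begin{equation}\label{eq:RE}
\|u\|\le C\|Uu\|_m+C\sqrt{\log p/m}\,\|u\|_1\qquad\text{for all }u.
\end{equation}

The next four lemmas are proved at the end of the section.

\begin{lemma}\label{lem:noise}
Under Assumption N there is $B=B(f)\ge1$ such that the following hold for all $h>0$.
\begin{itemize}
\item[(a)] $\omega(xh)\ge B^{-1}\min\{1,x\,\omega(h)\}$ for $x\ge1$, and $\omega(xh)\le B(1+x^2)\,\omega(h)$ for $x\in\R$. Also $\omega(h)\le Bh$.
\item[(b)] $B^{-1}\omega(h)\le h^2I_h\le B\,\omega(h)$.
\item[(c)] Some $g\in\mathcal G_h$ has $\int|dg|\le B/h$, $a+v\le BI_h$ and $2b-v\ge I_h/B$.
\item[(d)] If $S,S'$ are i.i.d.\ and independent of $w_1$, and $H(S)$ is centered and square integrable, then
\[
\E\big(\E[H(S)\mid w_1+hS]\big)^2\le\E\big[\omega(h(S-S'))\,(H(S)-H(S'))^2\big].
\]
\end{itemize}
\end{lemma}

In the next two lemmas the pilot $\wt\beta$ is deterministic, $D=\beta^\ast-\wt\beta$, and the batch has size $m\le n$.

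\begin{lemma}\label{lem:score}
With probability at least $1-1/p$, the following hold simultaneously for all $h\ge\vep^{-2}\|D\|$. For every $g\in\mathcal G_h$,
\begin{equation}\label{eq:sandwich}
2b-v-2\Pi(g)\le M_h(g)\le2b-v-\tfrac12\Pi(g),\qquad
\Pi(g)=\vep(a+v)+\frac{\log p}{\vep^3mh}\int|dg| .
\end{equation}
If $m\,\omega(h)\ge CN$, then $h$ is accepted. If $h$ is accepted, then $m\,\omega(h)\ge cN$, and $g=\wh g_h$ satisfies
\begin{equation}\label{eq:good}
mh^2b\ge N/2,\qquad v\le2b,\qquad a\le4b/\vep,\qquad b\asymp J\asymp\sigma_g^2\asymp I_h .
\end{equation}
\end{lemma}

To describe the working response, put
\begin{gather*}
t_i=U^iD,\qquad \mu(t)=\int g(x)f_h(x-t)\,dx,\qquad \bar b=\E\mu'(t_1),\\
\xi_i=g_i-\mu(t_i),\qquad q_i=\mu(t_i)-\E\mu(t_1)-\bar b\,t_i .
\end{gather*}
Substitution in \eqref{eq:working} gives the identity
\begin{equation}\label{eq:decomp}
Y^\circ=U\beta^\ast+\xi/\wh b+\zeta,\qquad
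\wh b\,\zeta_i=q_i+(\bar b-\wh b)\,t_i-(\bar g-\E\bar g).
\end{equation}

\begin{lemma}\label{lem:work}
Let $h$ and $g\in\mathcal G_h$ be deterministic, and suppose that $\|D\|\le\vep^2h$ and \eqref{eq:good} hold. Then $\E[\xi_i\mid U]=0$, and $\E[\xi_i^2\mid U]/\sigma_g^2$ lies between $e^{-|t_i|/h}$ and $e^{|t_i|/h}$. Also
\begin{equation}\label{eq:moments}
(\E q_1^4)^{1/4}\le\frac{Cb\|D\|^2}{\vep h},\qquad
\E(\wh b-\bar b)^2\le\frac{Cb}{\vep mh^2},\qquad
\operatorname{Var}(\bar g)\le\frac{Cb}m .
\end{equation}
With probability at least $1-C/m$,
\[
|\wh b/b-1|\le C\vep,\qquad
\|U^T\xi/\wh b\|_\infty\le m\lambda/2,\qquad
\|\zeta\|_m\le C\Big(\frac{\|D\|^2}{\vep h}+\lambda\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:lasso}
Suppose that \eqref{eq:RE} holds and $m\ge Ck$. Let $Y^\circ=U\beta^\ast+e+\zeta$ with $\|U^Te\|_\infty\le m\lambda/2$. Let $\beta=(\theta,\gamma)$ be any vector whose residual $R^\circ=Y^\circ-U\beta$ satisfies
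\begin{equation}\label{eq:kkt}
Z^TR^\circ/m\in\lambda\,\partial\|\gamma\|_1,\qquad
(\theta-\theta^\ast)^TX^TR^\circ/m\ge-3C_0\lambda\|\theta-\theta^\ast\|_1 .
\end{equation}
Then, with $E=\|\zeta\|_m+C\lambda\sqrt s$,
\[
\|\beta-\beta^\ast\|_1\le E^2/\lambda,\qquad
\|\beta-\beta^\ast\|\le CE+C\sqrt{\log p/m}\;E^2/\lambda .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:normal}}

We condition on Steps 1--3 of the algorithm. We work on the event where Theorem~\ref{thm:alg} holds and Lemma~\ref{lem:score} applies in Step 3; the proof of Theorem~\ref{thm:alg} shows that its probability tends to one. Below, $D=\beta^\ast-\beta^1$, and all matrices refer to the last batch, whose size $m$ lies in $[(1-\vep)n,n]$. Since $m\ge m_1$, the relations \eqref{eq:good} hold with this $m$.

\paragraph{The pilot error.} We have $\|D\|\le C\vep^3h_\ast$ and $h\asymp\Lambda h_\ast$. By Lemma~\ref{lem:noise}(a,b),
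\[
b\le C\omega(h)/h^2\le C\omega(h_\ast)/h_\ast^2=CN/(m_1h_\ast^2).
\]
Hence $b\|D\|^2\le Ck/(\vep n)$, and
\begin{equation}\label{eq:pilot}
\frac{\|D\|}h\le\frac{C\vep^3}\Lambda,\qquad
\frac{\|D\|^2}{\vep h}\le\frac{C\vep^{3/2}}\Lambda\sqrt{\frac k{nb}} .
\end{equation}
So Lemma~\ref{lem:work} applies. With probability tending to one it gives $\lambda\asymp\sqrt{\log p/(nb)}$ and $\|\zeta\|_m\le C\lambda\sqrt s$.

\paragraph{The node-wise regression.} This step follows the proof of \cite[Theorem 4]{Yang}. Put $\lambda_0=A\sqrt{\log p/m}$. The KKT conditions bound every entry of $\Xtil^TZ/m$ by $\lambda_0$. By Bernstein's inequality, $\|Z^TV_l\|_\infty\le m\lambda_0/2$ for all $l\le d$ with probability tending to one. Comparing the objective at $\alpha_l$ and at $\alpha_l^\ast$ then gives
\begin{equation}\label{eq:node}
\|\Xtil_l-V_l\|_m^2+\lambda_0\|\alpha_l\|_1\le3\lambda_0\|\alpha_l^\ast\|_1\le3C_0\lambda_0 .
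\end{equation}
Since $\lambda_0\le Cn^{-1/4}$, both $\Xtil^TX/m$ and $\Xtil^T\Xtil/m$ equal $(\Omega^\ast)^{-1}+O_P(n^{-1/8})$. The bound on $\|\alpha_l\|_1$ also gives
\begin{equation}\label{eq:holder}
\|\Xtil^Ty\|\le C\|U^Ty\|_\infty\qquad\text{for all }y\in\R^m .
\end{equation}

\paragraph{Existence and the nuisance error.} Let $R^\circ(\theta)$ be the residual of the Lasso regression of $Y^\circ-X\theta$ on $Z$. It is the projection of $Y^\circ-X\theta$ on $\{y:\|Z^Ty\|_\infty\le m\lambda\}$, so it is continuous in $\theta$. By \eqref{eq:node},
\[
\|(X-\Xtil)^TR^\circ(\theta)\|_\infty\le3C_0m\lambda .
\]
Thus \eqref{eq:kkt} holds whenever $(\theta-\theta^\ast)^T\Xtil^TR^\circ(\theta)\ge0$. By Lemma~\ref{lem:lasso}, all such $\theta$ lie in a bounded set. The inner product is therefore negative on a large sphere around $\theta^\ast$, and Brouwer's theorem yields a zero of $\Xtil^TR^\circ(\theta)$. This zero solves \eqref{eq:classo}. The same lemma shows that every solution has $\|\wh\gamma-\gamma^\ast\|_1\le Cs\lambda$.

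\paragraph{The remainder.} The first equation in \eqref{eq:classo} and the identity \eqref{eq:decomp} give
\[
\frac{\Xtil^TX}m(\wh\theta-\theta^\ast)
=\frac{\Xtil^T\xi}{m\wh b}
-\frac{\Xtil^TZ(\wh\gamma-\gamma^\ast)}m
+\frac{\bar b-\wh b}{\wh b}\,\frac{\Xtil^Tt}m
-\frac{\bar g-\E\bar g}{\wh b}\,\frac{\Xtil^T\mathbf 1}m
+\frac{\Xtil^Tq}{m\wh b}.
\]
We claim that each of the last four terms is $O_P(\vep)$ after multiplication by $\sqrt{nb}$.

The first of them becomes at most $C\sqrt{nb}\,\lambda_0s\lambda\le Ck/\sqrt n\le C\vep^4$. For the second, \eqref{eq:moments} and $\|t\|_m=O_P(\|D\|)$ give $O_P(\|D\|/(h\sqrt\vep))=O_P(\vep^{5/2})$. For the third, \eqref{eq:moments}, \eqref{eq:holder} and the centering of the design give $O_P(\sqrt{\log p/n})$.

For the term in $q$, the Cauchy--Schwarz inequality with \eqref{eq:moments} and \eqref{eq:pilot} gives $O_P(\vep^{3/2}\sqrt k/\Lambda)$. This suffices when $\Lambda=\sqrt k$.

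Now let the design be Gaussian and $\Lambda=1$. We may assume $D\ne0$, since otherwise $q=0$. Stein's identity gives
\[
\E[t_1q_1]=\E[t_1^2]\,\big(\E\mu'(t_1)-\bar b\big)=0 .
\]
Hence $t^Tq=O_P\big(\sqrt m\,\|D\|(\E q_1^4)^{1/4}\big)$. Write each column as $U_l=c_lt+e_l$, where $|c_l|\le C/\|D\|$, and $e_l$ is independent of $t$ and has i.i.d.\ centered Gaussian entries of variance at most $C_0$. Given $t$, the variable $e_l^Tq$ is centered Gaussian with variance at most $C_0\|q\|^2$. A union bound gives
\[
\|U^Tq\|_\infty/m=O_P\big(\sqrt{\log p/m}\,(\E q_1^4)^{1/4}\big).
\]
By \eqref{eq:holder}, \eqref{eq:moments} and \eqref{eq:pilot}, the rescaled term in $q$ is $O_P(\sqrt{k\log p/n})=O_P(\vep^4)$. This proves the claim.

\paragraph{The leading term.} With probability tending to one, $\max_i|t_i|/h\le\sqrt{\log n}$. On this event, given $U$, the variable $(\Xtil_l-V_l)^T\xi/(\sigma_g\sqrt m)$ is centered, and by \eqref{eq:node} its variance is at most $Cn^{-1/4}e^{\sqrt{\log n}}=o(\vep^2)$. We may therefore replace $\Xtil$ by $V$.

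The vectors $(V^i)^T\xi_i/\sigma_g$ are i.i.d.\ and centered. By Lemma~\ref{lem:work}, their covariance is $\Gamma=(\Omega^\ast)^{-1}+O(\vep^2)$. Since $|\xi_i|\le2/h$, their third absolute moments are at most $C/(h\sigma_g)$. The Lyapunov ratio is thus at most $C/\sqrt{mh^2b}\le C/\sqrt N$, which tends to zero uniformly on the conditioning event. Hence
\[
W=(\Omega^\ast)^{1/2}\,\Gamma^{-1/2}\,\frac{V^T\xi}{\sigma_g\sqrt m}
\]
has the stated limit. Using $\wh b/b=1+O(\vep)$ and $J=b^2/\sigma_g^2\asymp b$, we obtain $\sqrt{mJ}\,(\wh\theta-\theta^\ast)=W+O_P(\vep)$.

\paragraph{Studentization and the rate.} By \eqref{eq:shift}, the density of $R_i+hL_i$ is within a factor $1\pm C\vep^2$ of $f_h$. So $\operatorname{Var}(g_i)=\sigma_g^2(1+O(\vep^2))$. As $|g_i|\le1/h$, the sample variance has relative error $O_P((mh^2\sigma_g^2)^{-1/2})=O_P(N^{-1/2})$. Therefore
\begin{equation}\label{eq:student}
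\wh I/J=1+O(\vep)+O_P(N^{-1/2}).
\end{equation}
Since $N^{-1/2}\le\vep^3$ and $m/n=1+O(\vep)$, the expansion follows.

Because $h$ is accepted, $\omega(h)\ge cN/m_1\ge c\vep^{-7}\omega(r_n)$. By the second bound in Lemma~\ref{lem:noise}(a), this forces $h>r_n$. Theorem~\ref{thm:alg} gives $h/r_n\le C\Lambda\vep^{-7}$, which is at most $n/k$. The first bound in Lemma~\ref{lem:noise}(a) now gives $n\,\omega(h)\ge ckh/r_n$. Hence
\[
nJ\ge\frac{cn\,\omega(h)}{h^2}\ge\frac{ck}{hr_n}\ge\frac{c\,\vep^7}{\Lambda\delta_n^2},
\]
and \eqref{eq:se} follows from \eqref{eq:student}.\qed

\subsection{Proof of Theorem~\ref{thm:info}}

By \eqref{eq:student}, it suffices to show that $J\to I(f)$ on the event used above. Lemma~\ref{lem:noise}(a) gives $\omega(1)\le B(1+h_\ast^{-2})\,\omega(h_\ast)$. As $\omega(h_\ast)=N/m_1\to0$, we get $h_\ast\le C\sqrt{N/m_1}$. By \eqref{eq:eps},
\[
h\le C\sqrt k\,h_\ast\le C\vep^{-7/2}k/\sqrt n\le C\sqrt\vep\to0 .
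\]
Fix $g_0\in C_c^1(\R)$. It belongs to $\mathcal G_h$ for large $n$. Its values of $a$ and $v$ stay bounded, and its value of $2b-v$ tends to $\int(2g_0'-g_0^2)f$. By \eqref{eq:chain} and \eqref{eq:huber}, $I_h\to I(f)$. Since $J\asymp I_h$, this settles the case $I(f)=\infty$.

Now let $I(f)<\infty$. Acceptance, \eqref{eq:sandwich} and \eqref{eq:chain} give $N\le m_1h^2I(f)$. Hence
\[
\frac{\log p}{\vep^3m_1h}\le\frac N{m_1h}\le hI(f)\to0,
\]
so $\Pi(g_0)\to0$. The same two displays then give
\[
I(f)\ge J\ge M_h(\wh g_h)\ge M_h(g_0)\ge\int(2g_0'-g_0^2)f-o(1).
\]
Take the supremum over $g_0$ and apply \eqref{eq:huber}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $d=1$, by making the other columns of $X$ independent standard normal with zero coefficients. Let $\eta\in(0,1)$ be a small constant, on which the constants $C$ below do not depend, and put $r=\eta r_n$. Since $\omega(r_n)=k/n\to0$, Lemma~\ref{lem:noise}(a) gives
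\begin{equation}\label{eq:small}
\omega(x)\le B\,\frac x{r_n}\,\frac kn\qquad(0<x\le r_n).
\end{equation}

\paragraph{A family of models.} Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Choose one coordinate uniformly from each block, independently. Let $u$ equal $s^{-1/2}$ on the chosen coordinates and zero elsewhere. Fix $\vartheta\in[0,1]$ and $0\le\tau\le\tau_1=\min\{\sqrt{\eta k/n},s^{-1/2}\}$.

One observation $(x,z,y)$ is generated as follows. The pair $(x,z)$ is Gaussian with $x\sim\mathcal N(0,1)$, $z\sim\mathcal N(0,I_p)$ and $\E[xz]=\tau u$, and
\[
y=\vartheta x+rG+w_1,\qquad G=\frac{u^Tz-\tau x}{\sqrt{1-\tau^2}} .
\]
Here $\theta^\ast=\vartheta-r\tau/\sqrt{1-\tau^2}$, $\gamma^\ast=ru/\sqrt{1-\tau^2}$ and $\alpha^\ast=\tau u$. The eigenvalues of $\Sigma$ lie in $[1-\tau,1+\tau]$, so the model belongs to $\mathcal P_f$.

The variable $G$ is standard normal and independent of $x$. Hence the law of $(x,y)$ depends only on $\vartheta$. Let $Q_\vartheta$ be the law of $n$ observations with this marginal and with $z$ independent of $(x,y)$. Let $\bar P_{\vartheta,\tau}$ be the law of $n$ observations from the model, averaged over $u$. We claim that, for small $\eta$ and large $n$,
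\begin{equation}\label{eq:TV}
d_{\rm TV}(\bar P_{\vartheta,\tau},Q_\vartheta)\le1/20 .
\end{equation}
For fixed $u$, let $\mathcal L_u$ be the likelihood ratio of the model with respect to $Q_\vartheta$. Each of its $n$ factors is the conditional density of $u^Tz$ given $(x,y)$, divided by the standard normal density.

\paragraph{Small overlaps.} Let $H_j$ be the orthonormal Hermite polynomials, and put
\[
c_j=\E\big(\E[H_j(G)\mid w_1+rG]\big)^2,\qquad c_j'=\E\big(\E[H_j(u^Tz)\mid x,y]\big)^2 .
\]
Lemma~\ref{lem:noise}(a,d) and $\E[G^2H_j(G)^2]=2j+1$ give $c_j\le Cj\,\omega(r)$ for $j\ge1$. Now $u^Tz=\tau x+\sqrt{1-\tau^2}\,G$, and $x$ is independent of $(G,w_1)$. The addition formula for Hermite polynomials therefore gives
\[
c_j'=\sum_{i=0}^j\binom ji\tau^{2(j-i)}(1-\tau^2)^ic_i\le\tau^{2j}+Cj\,\omega(r).
\]
Let $\rho=u^Tu'\in[0,1/2]$. By Mehler's formula and \eqref{eq:small},
\begin{equation}\label{eq:second}
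\E_Q[\mathcal L_u\mathcal L_{u'}]=\Big(\sum_{j\ge0}\rho^jc_j'\Big)^n\le\exp(C\eta k\rho).
\end{equation}
Termwise integration is allowed because $\E(\E[|H_j(u^Tz)|\mid x,y])^2\le1$.

\paragraph{Truncation.} The Kullback--Leibler divergence of one observation from its law under $Q_\vartheta$ is the mutual information between $(x,y)$ and $u^Tz$. By the chain rule it equals $-\frac12\log(1-\tau^2)+\mathcal I$, where $\mathcal I$ is the mutual information between $G$ and $w_1+rG$.

We bound $\mathcal I$ by a form of de Bruijn's identity that needs no moments. Let $y_t=w_1+\mathsf B_t$ for an independent Brownian motion $\mathsf B$, and let $\phi_t$ be the density of $y_t$. By It\^o's formula and the heat equation, $\log\phi_t(y_t)$ has drift $\phi_t''/\phi_t-\frac12(\phi_t'/\phi_t)^2$ and diffusion coefficient $\phi_t'/\phi_t$. Evaluated at $y_t$, the two ratios are rescaled conditional expectations of $H_2(\mathsf B_t/\sqrt t)$ and $H_1(\mathsf B_t/\sqrt t)$. They are thus centered, and bounded in $L^2$ for $t\ge t_0>0$. So the mutual information between $\mathsf B_{r^2}-\mathsf B_{t_0}$ and $y_{r^2}$ is
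\[
\E\log\frac{\phi_{t_0}(y_{t_0})}{\phi_{r^2}(y_{r^2})}=\frac12\int_{t_0}^{r^2}I(\phi_t)\,dt .
\]
The bound on $c_1$, applied at scale $\sqrt t$, reads $I(\phi_t)\le C\omega(\sqrt t)/t$. Let $t_0\to0$. Lower semicontinuity of the divergence and \eqref{eq:small} give $\mathcal I\le C\eta k/n$.

Hence $\E\log\mathcal L_u\le C\eta k$ under the model. The negative part of $\log\mathcal L_u$ has mean at most one. Put $\mathcal L_u'=\mathcal L_u\mathbf 1\{\mathcal L_u\le e^{k/8}\}$. Markov's inequality gives
\[
\pi:=1-\E_Q\mathcal L_u'\le C\eta+8/k .
\]
For independent $u$ and $u'$, the variable $s\rho$ is binomial with $s$ trials and success probability at most $2s/p$. Thus $\PP(\rho>1/2)\le(8s/p)^{s/2}\le e^{-k/5}$. We use \eqref{eq:second} when $\rho\le1/2$, and $\E_Q[\mathcal L_u'\mathcal L_{u'}']\le e^{k/8}$ otherwise. If $C\eta<1-\nu$, this gives
\[
\E_Q(\E_u\mathcal L_u')^2\le\exp(2s^2p^{C\eta-1})+e^{k/8-k/5}=1+o(1).
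\]
Consequently $\E_Q|\E_u\mathcal L_u-1|\le\pi+\sqrt{2\pi+o(1)}$. This proves \eqref{eq:TV}, and we now fix $\eta$.

\paragraph{Two comparisons.} The squared Hellinger distance between $Q_0$ and $Q_\vartheta$ is at most
\[
n\vartheta^2I(\phi_{r^2})/4\le C\vartheta^2/(\eta\delta_n^2).
\]
Choose $\vartheta=c\delta_n$ with $c$ so small that $d_{\rm TV}(Q_0,Q_\vartheta)\le1/10$. By \eqref{eq:TV}, $\bar P_{0,0}$ is within total variation $1/5$ of both $\bar P_{\vartheta,0}$ and $\bar P_{0,\tau_1}$. Under the first of these three mixtures, $\theta^\ast=0$. Under the second, $\theta^\ast=c\delta_n$. Under the third,
\[
|\theta^\ast|\ge r\tau_1\ge\eta^{3/2}\delta_n\min\{k/\sqrt n,\sqrt{\log p}\}.
\]
Apply Le Cam's two-point inequality to the pair with the larger separation.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

By \eqref{eq:eps}, $m_T\ge cn/\log^3n$ and $N\le k\log^6n$. Hence $m_T/N\to\infty$ and $\omega(h_\ast)\to0$. If $h_\ast\ge r_n$, Lemma~\ref{lem:noise}(a) gives $h_\ast/r_n\le B\omega(h_\ast)/\omega(r_n)\le C\vep^{-7}$. This proves the first claim.

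We show by downward induction that $\|\beta^j-\beta^\ast\|\le\vep^2h_j/2$. For $j=T+1$ this follows from $\|\beta^\ast\|\le n$. Suppose it holds for $j+1$, and put $D=\beta^\ast-\beta^{j+1}$. Every candidate in Step 2(a) is then at least $\vep^{-2}\|D\|$. Conditionally on the past, Lemma~\ref{lem:score} applies to the first batch. Lemma~\ref{lem:work} and \eqref{eq:RE} then apply to the second.

The Lasso satisfies \eqref{eq:kkt}. Since $m_jh_j^2b\ge N/2$, the quantity $E$ in Lemma~\ref{lem:lasso} obeys
\[
E\le C\Big(\frac{\|D\|^2}{\vep h_j}+\sqrt{\frac k{m_jb}}\Big)\le C\vep^3h_j .
\]
Moreover $\sqrt{\log p/m_j}/\lambda\le C\sqrt b\le C/h_j$, by \eqref{eq:good} and \eqref{eq:chain}. So Lemma~\ref{lem:lasso} gives
\[
\|\beta^j-\beta^\ast\|\le C\vep^3h_j\le\vep^2h_j/2 .
\]
This completes the induction, and shows that Lemma~\ref{lem:score} also applies in Step 3. The total failure probability is at most $CT/m_T\to0$.

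We have $m_j\ge m_1/(2j^2)$ and $m_j/N\to\infty$. By Lemmas~\ref{lem:noise}(a) and~\ref{lem:score}, every candidate larger than $Cj^2h_\ast$ is therefore accepted at stage $j$. This gives the recursion for $h_j$. Iterating it,
\[
h_1\le\max\Big\{2^{-T}n^2,\ Ch_\ast\max_{j\ge1}2^{1-j}j^2\Big\}\le Ch_\ast ,
\]
where we used $2^{-T}n^2\le1/n$ and $h_\ast\ge\omega(h_\ast)/B\ge1/(Bn)$.

Conversely, acceptance gives $\omega(h_1)\ge c\,\omega(h_\ast)$. If $h_1\le h_\ast$, Lemma~\ref{lem:noise}(a) yields $h_\ast/h_1\le B\omega(h_\ast)/\omega(h_1)\le C$. Thus $h_1\asymp h_\ast$. Finally, in Step 3 we have $\Lambda h_1\le h\le\max\{\Lambda h_1,Ch_\ast\}$.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}

\emph{Part (a).} The function $\omega$ is even, continuous, at most $2$ and positive away from zero, and it tends to $2$ at infinity.

Under (N1), differentiability in quadratic mean gives $\omega(t)/t^2\to I(f)/4$. So $\omega(t)\asymp\min\{1,t^2\}$. Under (N3), $\omega(t)\le\int|f(x+t)-f(x)|\,dx\le|t|\int|df|$, while the interval $(x_0-t,x_0)$ contributes at least $ct$ to $\omega(t)$ for small $t>0$. So $\omega(t)\asymp\min\{1,|t|\}$. The first bound follows in both cases.

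Under (N2), the affinity $1-\omega(t)/2=\int\sqrt{f(x)f(x+t)}\,dx$ is log-concave in $t$ by Pr\'ekopa's theorem, and it equals one at zero. For $x\ge1$ this gives
\[
1-\omega(xh)/2\le(1-\omega(h)/2)^x\le e^{-x\omega(h)/2},
\]
and the first bound follows again.

The first bound implies $\omega(h)\le C\omega(h')$ for $h\le h'$. The triangle inequality gives $\omega(jh)\le j^2\omega(h)$ for integers $j$. Together these prove the second bound. For the third, fix $h'$ so small that $B\omega(h')<1$. For $h\le h'$, apply the first bound with $x=h'/h$. For $h>h'$, use $\omega\le2$.

\emph{Part (d).} Put $\varphi=\sqrt{f(y-hS)}$ and $\varphi'=\sqrt{f(y-hS')}$. The left side equals
\[
\int\frac{(\E[H(S)\varphi^2])^2}{\E\varphi^2}\,dy,
\quad\text{and}\quad
\E[H(S)\varphi^2]=\tfrac12\E\big[(H(S)-H(S'))(\varphi-\varphi')(\varphi+\varphi')\big].
\]
Since $\E(\varphi+\varphi')^2\le4\E\varphi^2$, the Cauchy--Schwarz inequality bounds the integrand by
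\[
\E\big[(H(S)-H(S'))^2(\varphi-\varphi')^2\big].
\]
Now integrate over $y$.

\emph{Parts (b) and (c).} Apply (d) with $S$ logistic and $H=K'/K$. The left side is $h^2I_h$, so (a) gives the upper bound in (b).

Fix any $h_0>0$, and let $\kappa=\E K(w_1/h_0)\in(0,1/4]$. For $h\ge h_0$ we have $\kappa\le hf_h(0)\le1/4$. Let $g$ equal $-\kappa/h$ on $(-\infty,0)$ and $\kappa/h$ on $[0,\infty)$. Then $2b-v\ge3\kappa^2/h^2$ and $a+v\le1/h^2$. By \eqref{eq:chain}, this proves (b) and (c) for $h\ge h_0$. It remains to treat small $h$.

Convexity of the squared Hellinger distance and (a) give $\|\sqrt f-\sqrt{f_h}\|_{L^2}^2\le\E\,\omega(hL_1)\le C_1\omega(h)$, with $C_1\ge1$. Shifting $\sqrt{f_h}$ by $t$ moves it by at most $|t|\sqrt{I_h}/2$ in $L^2$. Hence
\[
\sqrt{\omega(xh)}\le xh\sqrt{I_h}/2+2\sqrt{C_1\omega(h)} .
\]
Take $x=9BC_1$, with $B$ the constant from (a). For small $h$ the left side is at least $3\sqrt{C_1\omega(h)}$, which proves the lower bound in (b).

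For (c) under (N1), take a fixed $g\in C_c^1$ with $\int(2g'-g^2)f>I(f)/2$, which exists by \eqref{eq:huber}. It works for all small $h$.

Under (N2), $f_h$ is log-concave. So $g=-f_h'/f_h$ is nondecreasing and bounded by $1/h$. It has $\int|dg|\le2/h$ and $a=b=v=I_h$.

Under (N3), we have $I_h\asymp1/h$ by (b). Take $g=\pm(c/h)\mathbf 1_{[x_0-h,\,x_0+h)}$. As $h\to0$,
\[
f_h(x_0-h)-f_h(x_0+h)\to\big(f(x_0-)-f(x_0+)\big)\,\PP(|L_1|<1).
\]
With the appropriate sign, $b\ge c\,|f(x_0-)-f(x_0+)|/(3h)$ for small $h$. Also $a\le2c\|f\|_\infty/h$ and $v\le2c^2\|f\|_\infty/h$. A small enough constant $c$ gives (c). Finally, enlarge $B$ so that it serves in all the statements.\qed

\subsection{Proof of Lemma~\ref{lem:score}}

Let $P$ be the continuous law of $R_i=w_i+U^iD$, and let $P_m$ be the empirical law. Apply Bernstein's inequality to the intervals whose endpoints are quantiles of $P$ of orders $0,1/m,\dots,1$. Any other interval is bracketed by two of these whose probabilities differ by at most $2/m$. Since $m\le p$, with probability at least $1-1/p$ every interval $\mathcal A$ satisfies
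\[
|P_m(\mathcal A)-P(\mathcal A)|\le\vep^2P(\mathcal A)+\frac{C\log p}{\vep^2m}.
\]

Let $Q\ge0$ be bounded and continuously differentiable. The set $\{Q>y\}$ is either $\R$ or a disjoint union of at most $2\#\{Q=y\}$ intervals. Banach's indicatrix formula states that $\int\#\{Q=y\}\,dy=\int|Q'|$. Integrating over $y$ therefore gives
\[
|P_mQ-PQ|\le\vep^2PQ+\frac{C\log p}{\vep^2m}\int|Q'| .
\]
Apply this to the convolutions of $K_h$ with $(dg)^+$, $(dg)^-$ and $g^2$. Each has $\int|Q'|\le2h^{-1}\int|dg|$. By \eqref{eq:shift} and $\|D\|\le\vep^2h$, each also satisfies
\[
|PQ-\E Q(w_1)|\le\E\big(e^{|U^1D|/h}-1\big)\,\E Q(w_1)\le C\vep^2\,\E Q(w_1).
\]
So replacing $f_h$ by $\wh f_h$ changes each of $a$, $b$ and $v$ by at most $C\vep\,\Pi(g)$. Hence $|M_h(g)-(2b-v-\Pi(g))|\le\Pi(g)/2$, which gives \eqref{eq:sandwich}.

Write $M=M_h(\wh g_h)$. Combine \eqref{eq:sandwich} with \eqref{eq:chain}, Lemma~\ref{lem:noise}(c) and $\vep^{-3}\log p\le\vep^3N$. For small $\vep$ we obtain
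\[
\frac{mh^2I_h}{2B}-N\le mh^2M\le mh^2I_h .
\]
With Lemma~\ref{lem:noise}(b), this proves both statements relating acceptance to $m\,\omega(h)$. It also shows that $M\ge I_h/(4B)$ when $h$ is accepted.

In that case $g=\wh g_h$ satisfies $0<M\le2b-v-\vep a/2$. Thus $b\ge M/2$, $v\le2b$ and $a\le4b/\vep$. By \eqref{eq:chain}, $M\le J\le I_h$ and $b^2\le vI_h\le2bI_h$. Together with $\sigma_g^2=b^2/J$, these give \eqref{eq:good}.\qed

\subsection{Proof of Lemma~\ref{lem:work}}

Given $U$, the variable $R_i+hL_i$ has density $f_h(\cdot-t_i)$. So $\xi_i$ is conditionally centered. The bounds on its variance follow from \eqref{eq:shift}, because a variance is the smallest mean squared deviation from a constant. The variable $t_i/h$ is centered and sub-Gaussian with parameter $C\vep^2$. In particular $\E g_i^2\le2v\le4b$, which bounds $\operatorname{Var}(\bar g)$.

We have $\mu'(t)=\int f_h(x-t)\,dg(x)$, so $\mu'(0)=b$. By \eqref{eq:shift}, $|\mu''(t)|\le ae^{|t|/h}/h$. Thus $\chi(t)=\mu(t)-\mu(0)-bt$ satisfies $|\chi(t)|\le at^2e^{|t|/h}/h$, and $|\bar b-b|\le Ca\|D\|/h\le C\vep b$. The identity
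\[
q_1=\chi(t_1)-\E\chi(t_1)-(\bar b-b)\,t_1
\]
and $a\le4b/\vep$ now give the first bound in \eqref{eq:moments}.

The estimate $\wh b$ is the average of the i.i.d.\ variables $\int K_h(x-R_i)\,dg(x)$, which have mean $\bar b$. Integration by parts bounds them by $h^{-2}$, and their absolute mean is at most $2a$. Their variance is therefore at most $8b/(\vep h^2)$. This completes \eqref{eq:moments}.

For every integer $j\ge2$, we have $\E|U_{il}\xi_i|^j\le C^jj^{j/2}b\,h^{2-j}$. Since $mh^2b\ge\log p$, Bernstein's inequality gives, with probability at least $1-C/p$,
\[
\frac{\|U^T\xi\|_\infty}m+|\bar g-\E\bar g|\le C\sqrt{\frac{b\log p}m},\qquad
|\wh b-\bar b|\le C\sqrt{\frac{b\log p}{\vep mh^2}}\le C\vep^{5/2}b .
\]
The constants here depend only on $C_0$ and $d$. So $|\wh b/b-1|\le C\vep$, and $\|U^T\xi/\wh b\|_\infty\le m\lambda/2$ once $A\ge A_0(C_0,d)$.

By Chebyshev's inequality, $\|q\|_m\le Cb\|D\|^2/(\vep h)$ and $\|t\|_m\le C\vep^2h$ with probability at least $1-C/m$. Substituting these bounds in \eqref{eq:decomp} gives the bound on $\|\zeta\|_m$.\qed

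\subsection{Proof of Lemma~\ref{lem:lasso}}

Let $u=\beta-\beta^\ast$. Let $\mathcal S$ consist of the support of $\gamma^\ast$ and the $d$ coordinates of $\theta$. Condition \eqref{eq:kkt} gives
\[
u^TU^TR^\circ/m\ge\lambda\big(\|\gamma\|_1-\|\gamma^\ast\|_1\big)-3C_0\lambda\|\theta-\theta^\ast\|_1
\ge\lambda\|u\|_1-(3C_0+2)\lambda\|u_{\mathcal S}\|_1 .
\]
Since $R^\circ=e+\zeta-Uu$, the left side is at most $\lambda\|u\|_1/2+\|\zeta\|_m\|Uu\|_m-\|Uu\|_m^2$. By \eqref{eq:RE} and $m\ge Ck$,
\[
(3C_0+2)\|u_{\mathcal S}\|_1\le C\sqrt s\,\|Uu\|_m+\|u\|_1/4 .
\]
Hence $\|Uu\|_m^2+\lambda\|u\|_1/4\le E\|Uu\|_m$. It follows that $\|Uu\|_m\le E$ and $\lambda\|u\|_1\le E^2$. One more use of \eqref{eq:RE} gives the Euclidean bound.\qed

\section{Discussion}\label{sec:disc}

Applied to a learned transformation of the response, the CLasso equations attain the Cram\'er--Rao bound for every noise law with finite Fisher information, under the sparsity condition already needed for Gaussian noise. For the irregular laws in Assumption N they converge faster, and for Gaussian designs they attain the minimax rate $r_n/\sqrt{s\log p}$.

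Several questions remain open. For non-Gaussian designs we enlarge the bandwidth to control the curvature of $\mu$. When $I(f)=\infty$ this costs up to $(s\log p)^{1/4}$, and we do not know how much of that cost is necessary. We have not identified the best constant in the irregular case. The tuning uses an upper bound on $s$, and the rate is stated in terms of that bound. Finally, the procedure relies on sample splitting and added noise, and our constants are not optimized, so its finite-sample performance remains to be studied.

\end{document}
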